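# Robust convergence of data augmentation for uniformly elliptic diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian inference for a discretely observed diffusion is commonly carried out by imputing the path on a grid of step $\delta$, and updating in turn the parameters and the noise that drives a modified Brownian bridge. Papaspiliopoulos, Roberts and Stramer asked whether this sampler has a limit as $\delta\to0$, and whether its convergence properties are stable in that limit. We answer both questions for exactly observed, uniformly elliptic diffusions with a Lipschitz drift, a bounded and sufficiently regular diffusion coefficient, and a compact convex parameter set. No Lamperti transformation is needed.

With independence updates of the bridges, the sampler started from the prior and the bridge proposal is within $Cn\gamma^{-1}N^{-a}$ of its target in total variation after $N$ iterations. Here $n$ is the number of observations and $\gamma$ is the spectral gap of a local random walk on the marginal posterior. The constants $C,a>0$ depend neither on $\delta$ nor, under a sub-Gaussian condition on the data, on $n$. For fixed data the sampler converges to an infinite-dimensional one, uniformly in $N$. For correlations of the parameter in equilibrium the factor $n$ disappears.

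Geometric convergence, in contrast, is not robust. For data in general position, the spectral gap of the sampler is exponentially small in $1/\delta$ unless the diffusion matrix is constant and the drift points up the gradient of a convex function. If the diffusion matrix depends on the state, no rate that is uniform in $\delta$ can be faster than polynomial.

## 1 Overview of convergence theory for data augmentation

The likelihood of a diffusion observed at discrete times is rarely available, and much of the statistical methodology for these processes is built on imputing the unobserved path. We consider the $d$-dimensional model

$$
\mathrm dV_t=b_\theta(V_t)\,\mathrm dt+\sigma_\theta(V_t)\,\mathrm dB_t,\qquad \theta\in\Theta\subset\mathbb R^p, \tag{1}
$$

observed at times $0,1,\dots,n$, and we write $\Gamma=\sigma\sigma^T$ and $A=\Gamma^{-1}$. Data augmentation inserts a grid of step $\delta$ between the observations and samples the parameters jointly with the values on the grid.

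A fine grid reduces the bias, but the imputed path then reveals $\Gamma$ through its quadratic variation, and the obvious sampler slows down. Roberts and Stramer [18] removed this difficulty for reducible diffusions, those that a Lamperti transformation brings to unit diffusion coefficient. For irreducible diffusions the standard remedy is the innovation scheme [5, 9]. Its auxiliary variable is the noise that drives the modified bridge of Durham and Gallant [7]. Papaspiliopoulos, Roberts and Stramer [16] identified that bridge as a discretisation of the process of Delyon and Hu [6], and placed both algorithms in one framework. In their Section 3.4 they left open the existence of a limiting algorithm in the irreducible case, and the behaviour of the convergence rate as $\delta\to0$.

The closest later results are those of Ascolani, Roberts and Zanella [2] and of Gao, Roberts and Wang [8]. They compare Metropolis-within-Gibbs with Gibbs sampling, through conductance and weak Poincaré inequalities respectively, and apply the comparison to diffusions with additive noise. Dimension-free spectral gaps for samplers on function space [11] require regularity of the likelihood as a function of the Gaussian input, which is not available for the solution map of a general stochastic differential equation.

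Multiplicative noise brings a further obstacle. Ruzayqat and Awadelkarim [20] show that the importance weights of the modified bridge can have infinite variance, and they construct different proposals with bounded weights. We are not aware of a convergence rate for the innovation scheme itself that is uniform in $\delta$ when $\Gamma$ depends on the state.

### Aims of this paper

We analyse the algorithm of [9, 16] as it stands, under the ellipticity and regularity conditions of Assumption 1. These allow $\Gamma$ to vary by any bounded factor. The main result, Theorem 1, is a polynomial convergence rate from a cold start, uniform in $\delta$ and explicit in $n$, when the bridges are updated by the independence sampler. Theorem 2 constructs the limiting algorithm. Theorem 3 removes the factor $n$ for the parameter chain in equilibrium, and also covers local updates of the bridges. Theorem 4 determines, for independence updates and data in general position, exactly when the spectral gap is robust.

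Section 2 describes the algorithm and states the estimates on its weights. Section 3 contains the convergence results and Section 4 a discussion. The proofs are in the appendices.

## 2 The algorithm and its importance weights

### 2.1 Preliminaries

The following is assumed throughout.

**Assumption 1.** The set $\Theta$ is compact and convex with non-empty interior, and the prior density $\pi_0$ is bounded above and away from zero on $\Theta$. The coefficients $b$ and $\sigma$ are $C^1$ in $(x,\theta)$, and $\sigma$ is a square matrix. The functions $\sigma,\sigma^{-1},\partial_x\sigma,\partial_\theta\sigma,\partial_xb$ are bounded, and $\partial_\theta\sigma$ is Lipschitz in $x$, uniformly in $\theta$. Finally, $|b_\theta(x)|+|\partial_\theta b_\theta(x)|\le\omega(x)$ for a Lipschitz function $\omega\ge1$.

The data are treated as fixed and need not come from the model. They enter the constants only through two numbers $\eta>0$ and $D$ such that

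$$
\frac1n\sum_{i=1}^nD_i\le D,\qquad D_i=e^{\eta\beta_i^2},\qquad \beta_i=\omega(V_i)+|V_i-V_{i-1}|. \tag{2}
$$

Any finite data set satisfies (2) for some $D$. If the data are stationary and ergodic and $\beta_1$ is sub-Gaussian, then almost surely one $D$ serves for all $n$. This covers ergodic models with bounded drift, where $\omega$ is constant, and models with linear mean reversion.

Let $\delta=1/M$ with $M\ge2$. Let $t_j=1-j\delta$ be the time remaining after $j$ steps, and put $r_j=t_{j+1}/t_j$. Let $Z$ be a Brownian path on $[0,1]$, with law $\mathbb W$, and put $z_j=\delta^{-1/2}(Z_{(j+1)\delta}-Z_{j\delta})$. The modified bridge from $u$ to $v$ is

$$
Y_0=u,\qquad Y_{j+1}=Y_j+\delta\,\frac{v-Y_j}{t_j}+\sqrt{\delta r_j}\,\sigma_\theta(Y_j)z_j , \tag{3}
$$

so that $Y_M=v$. Only $z_0,\dots,z_{M-2}$ are used. We keep the whole path $Z$ in order to have one state space for all $\delta$.

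Write $p_j^B$ for the transition density of (3) and $p^E$ for that of one Euler step of (1). The importance weight is

$$
R^\delta(\theta,Z)=\frac{\prod_{j=0}^{M-1}p^E(Y_j,Y_{j+1})}{\prod_{j=0}^{M-2}p^B_j(Y_j,Y_{j+1})}.
$$

Its mean $L^\delta(\theta)=\mathbb E\,R^\delta(\theta,Z)$ is the $M$-step Euler density from $u$ to $v$. We write $w=R/L$ for the normalised weight, and usually omit $\delta$.

Let $\mathcal G(\cdot\,;\Sigma)$ be the centred Gaussian density with covariance $\Sigma$. Then

$$
p_j^B(x,y)=\mathcal G(y-x;\delta\Gamma(x))\,\frac{\mathcal G(y-v;t_{j+1}\Gamma(x))}{\mathcal G(x-v;t_j\Gamma(x))}. \tag{4}
$$

Multiplying these identities gives $R=UG$, as in [16, Proposition 3], where

$$
\begin{aligned}
U&=\frac{\det A(Y_{M-1})^{1/2}}{(2\pi)^{d/2}}\exp\Big\{-\frac{(u-v)^TA(u)(u-v)}2-\sum_{j=1}^{M-1}\frac{(Y_j-v)^T[A(Y_j)-A(Y_{j-1})](Y_j-v)}{2t_j}\Big\},\\
G&=\exp\sum_{j=0}^{M-1}b(Y_j)^TA(Y_j)\big[Y_{j+1}-Y_j-\tfrac\delta2b(Y_j)\big].
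\end{aligned} \tag{5}
$$

### 2.2 The sampler

A subscript $i$ refers to the endpoints $(u,v)=(V_{i-1},V_i)$. The auxiliary distribution is

$$
\Pi^\delta(\mathrm d\theta,\mathrm dZ_1,\dots,\mathrm dZ_n)\propto\pi_0(\theta)\,\mathrm d\theta\prod_{i=1}^nR_i^\delta(\theta,Z_i)\,\mathbb W(\mathrm dZ_i).
$$

Its marginal is the Euler posterior $\pi(\theta)\propto\pi_0(\theta)\prod_iL_i(\theta)$. One iteration consists of two steps.

1. Independently for each $i$, propose $Z_i'=\rho Z_i+\sqrt{1-\rho^2}\,W_i$ with $W_i\sim\mathbb W$. Accept with probability $1\wedge R_i(\theta,Z_i')/R_i(\theta,Z_i)$.
2. Keeping the $Z_i$ fixed, update $\theta$ by a Metropolis step whose increment has density $k=\mathcal G(\cdot\,;s_n^2\Sigma)$.

Here $\Sigma$ is a fixed positive definite matrix, $n^{-1/2}\le s_n\le1$ and $0\le\rho<1$. The choice $\rho=0$ is the independence sampler, and $\rho>0$ gives local updates of the kind suggested in [16]. We denote the kernels of the two steps by $K$ and $H$, and put $P_\delta=KH$. The cold start is $\mu=\pi_0\otimes\mathbb W^{\otimes n}$.

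Unless stated otherwise, $C$, $c$ and $a$ are positive constants that depend only on the model, the prior, $\Sigma$, $\rho$, $\eta$ and $D$. They never depend on $\delta$.

### 2.3 Uniform control of the weights

Although the weights may have infinite variance, they always have a moment of order greater than one, uniformly in the grid and the parameter.

**Proposition 1.** *For every $\eta>0$ there are $\varepsilon\in(0,1)$ and $C$ such that, for all $\delta,u,v,\theta,\theta'$ and with $\beta=\omega(v)+|u-v|$:*

*(a) $\mathbb E\sup_{\theta}w(\theta,Z)^{1+\varepsilon}\le Ce^{\eta\beta^2}$;*

*(b) $\mathbb E\big[w(\theta,Z)\,|\log w(\theta',Z)-\log w(\theta,Z)|^4\big]\le Ce^{\eta\beta^2}|\theta-\theta'|^4$;*

*(c) $|\log L(\theta')-\log L(\theta)|\le Ce^{\eta\beta^2}|\theta-\theta'|$ and $\mathbb E|\log R(\theta,Z)|+|\log L(\theta)|\le Ce^{\eta\beta^2}$.*

The proof is in Appendix A. The difficulty is the factor $1/t_j$ in (5). We dominate the moments of the weight by a sum of two Gaussian functions. One matches the covariance at $v$, and the other is wider and has a coefficient that vanishes at the endpoint. The form of this bound is suggested by parametrix estimates for the Euler scheme [14].

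## 3 Convergence of the algorithm

### 3.1 The marginal sampler as a benchmark

A local sampler can be slow simply because the posterior has well separated modes. To distinguish this from the cost of augmentation, we compare with the random walk that could be run if the likelihood were known. Let $\ell\in(0,1]$ be the constant fixed in Lemma 3, which is independent of $n$ and $\delta$. Define

$$
\begin{aligned}
\mathcal J(\mathrm d\theta,\mathrm d\theta')&=1\{|\theta-\theta'|\le\ell/\sqrt n\}\,k(\theta'-\theta)\min\{\pi(\theta),\pi(\theta')\}\,\mathrm d\theta\,\mathrm d\theta',\\
\bar{\mathcal E}(\varphi)&=\frac12\iint(\varphi(\theta)-\varphi(\theta'))^2\,\mathrm d\mathcal J,\qquad \gamma=\inf_\varphi\frac{\bar{\mathcal E}(\varphi)}{\operatorname{Var}_\pi\varphi}\le 2 .
\end{aligned}
$$

Thus $\gamma$ is the spectral gap of a Metropolis chain on $\Theta$ whose steps have length at most $\ell/\sqrt n$. It involves no auxiliary variables. The next bound follows the path argument of Holley and Stroock [12].

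**Proposition 2.** *Suppose that any two points of $\Theta$ can be joined by a path in $\Theta$ along which $\prod_iL_i$ is at least $e^{-h}$ times the smaller of its values at the two points. Then $\gamma\ge cn^{-3p}e^{-h}$. The hypothesis always holds with $h=Cn$. In particular, $\inf_\delta\gamma>0$ for any fixed data.*

### 3.2 Convergence from a cold start

**Theorem 1.** *Let Assumption 1 and (2) hold, and let $\rho=0$. There are $C,a>0$ such that, for all $n$, $\delta$ and $N\ge1$,*

$$
\|\mu P_\delta^N-\Pi^\delta\|_{\mathrm{TV}}\le C\,\frac n\gamma\,N^{-a}. \tag{6}
$$

For fixed data, Theorem 1 and Proposition 2 bound the mixing time independently of $\delta$, with no assumption on the shape of the posterior. If the likelihood is unimodal, in the sense that $h=0$, then $C(n^{3p+1}/\tau)^{1/a}$ iterations achieve accuracy $\tau$. The total cost is then polynomial in the number of observations and linear in the number of imputed points per interval.

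The proof, in Appendix B, compares two time scales. If proposals with weight above $r$ are forbidden, the sampler has relaxation time $O(r/\gamma)$. Because the parametrisation is non-centred, the proposals are independent of the history of the chain, and a forbidden one is unlikely to appear much before $r^{1+\varepsilon}/n$ iterations. For large $r$, the sampler therefore converges before it meets a weight large enough to trap it.

### 3.3 The limiting algorithm

**Theorem 2.** *Let Assumption 1 hold, fix the data and let $\rho=0$. As $\delta\to0$, $R^\delta(\theta,\cdot)$ converges in $L^1(\mathbb W)$ to the continuous-time weight $R^0$ of [16, (12)], whose mean is the transition density of (1). Let $\Pi^0$ and $P_0$ be defined by using $R^0$ in Section 2.2. Then*

$$
\|\Pi^\delta-\Pi^0\|_{\mathrm{TV}}\to0,\qquad \sup_{N\ge0}\|\mu P_\delta^N-\mu P_0^N\|_{\mathrm{TV}}\to0,
$$

*and (6) also holds for $\delta=0$.*

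In particular, refining the grid and running the chain to equilibrium are operations that commute. The proof is in Appendix B.

### 3.4 The parameter chain in equilibrium

Theorem 1 asks all $n$ bridges to converge. The parameter responds only to their aggregate, and a few slow bridges have little effect on it. For $f\in L^2(\pi)$, put

$$
\mathcal V(f)=\sup_\varphi\frac{\operatorname{Cov}_\pi(f,\varphi)^2}{\bar{\mathcal E}(\varphi)}\le\gamma^{-1}\operatorname{Var}_\pi f .
$$

**Theorem 3.** *Let Assumption 1 and (2) hold, and let $0\le\rho<1$. There are $C,a>0$ such that, for all $n$, $\delta$, $N\ge1$ and all functions $f\in L^2(\pi)$ of the parameter,*

$$
\|P_\delta^Nf-\pi(f)\|^2_{L^2(\Pi^\delta)}\le CN^{-a}\,\mathcal V(f).
$$

In equilibrium, the squared correlation between any function of the parameter and any function of the whole state $N$ iterations earlier is therefore at most $C\gamma^{-1}N^{-a}$. The sample size and the grid enter only through the marginal sampler.

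The proof, in Appendix C, is a two-scale argument in the spirit of [10]. Weak Poincaré inequalities [1, 8] also handle updates without a spectral gap. Here we bound only the conditional mean given $\theta$, and the resulting inequality does not deteriorate with the number of bridges.

### 3.5 Geometric convergence is not robust

Let $\operatorname{gap}(\delta)$ be one minus the spectral radius of $P_\delta$ on the mean-zero functions in $L^2(\Pi^\delta)$. In the next theorem, which is proved in Appendix D, the constants may depend on the data.

**Theorem 4.** *Let Assumption 1 hold and let $\rho=0$. Fix data such that $V_1,\dots,V_n$ include $d$ affinely independent points.*

*(a) Suppose that, for every $\theta$, $\Gamma_\theta$ is constant in $x$ and $A_\theta b_\theta$ is the gradient of a convex function. Then $\inf_{\delta>0}\operatorname{gap}(\delta)>0$.*

*(b) In every other case, $\operatorname{gap}(\delta)\le e^{-c/\delta}$ for all small $\delta>0$.*

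*(c) If $\Gamma_\theta$ depends on $x$ for some $\theta$, there is $a'<\infty$ such that, for all $N\ge1$,*

$$
cN^{-a'}\le\sup_{\delta>0}\|\mu P_\delta^N-\Pi^\delta\|_{\mathrm{TV}}\le CN^{-a}.
$$

*(d) Suppose that, for every $\theta$, $\Gamma_\theta$ is constant in $x$ and $A_\theta b_\theta$ is a gradient. Then $\operatorname{gap}(0)>0$.*

**The reducible case.** When $\sigma$ does not depend on the state, the algorithm is that of [18], discretised as in [16, Section 3.2]. If $Ab=\nabla\psi$ with $\psi$ convex, the invariant measure $e^{2\psi}\mathrm dx$ is infinite. No model containing an ergodic diffusion therefore falls under (a). For the scalar Ornstein–Uhlenbeck model, both (b) and (d) apply: the limiting algorithm has a spectral gap, but the gaps of its approximations tend to zero. This kind of failure is raised as a possibility in [16]. Here it is caused by the left-point sum in $G$.

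**The irreducible case.** Part (c) applies to every irreducible model that satisfies Assumption 1. The polynomial form of Theorem 1 therefore cannot be improved for any of them.

## 4 Discussion

For the class of models studied here, the innovation scheme does what it was designed to do. The number of iterations needed for a given accuracy is bounded independently of the grid, and the algorithms converge to a limit. The spectral gap gives a misleading picture, because it is determined by rare paths of very large weight.

The proofs of Theorems 1 and 3 use the diffusion only through Proposition 1. They apply to any likelihood that is a product of expectations over independent Gaussian inputs and satisfies the same bounds.

We do not identify the best exponent $a$, and the one produced by the proof is small when $\Gamma$ varies greatly. The cold-start bound is proved only for independence updates. Square-root and hypoelliptic diffusions, latent components and observation error are not covered.

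## Appendix A: Proof of Proposition 1

Translate so that $v=0$. Then $|u|\le\beta$ and $|b(x)|+|\partial_\theta b(x)|\le\beta+C|x|$. Since $\beta\ge1$, constant factors can be absorbed in $e^{C\beta^2}$. Choose $\Lambda\ge1$ with $\Lambda^{-1}I\le\Gamma\le\Lambda I$, and let $\|\cdot\|_q$ be the norm of $L^q(\mathbb W)$.

We use two standard facts about a martingale $S$ with conditionally Gaussian increments. It satisfies $\mathbb Ee^{\lambda S}\le(\mathbb Ee^{2\lambda^2\langle S\rangle})^{1/2}$, and its running maximum is sub-Gaussian when $\langle S\rangle$ is bounded.

**Lemma 1.** *For $q\ge2$, $\|\log R\|_q+\|\nabla_\theta\log R\|_q\le C_q\beta^3$. Moreover, $L\ge e^{-C\beta^2}$.*

*Proof.* Put $\zeta_j=\sigma(Y_j)z_j$ for $j\le M-2$, and $\zeta_{M-1}=0$. For $j<M$, (3) gives

$$
Y_j=t_ju+t_j\sum_{l<j}\Big(\frac\delta{t_lt_{l+1}}\Big)^{1/2}\zeta_l,\qquad \sum_{l<j}\frac\delta{t_lt_{l+1}}=\frac1{t_j}-1 . \tag{7}
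$$

Hence the variables $(Y_j-t_ju)/\sqrt{t_j}$ are uniformly sub-Gaussian. Denote a derivative in $\theta$ by a dot. Differentiating (7) and applying Burkholder's inequality gives

$$
\|\dot Y_j\|_q^2\le C_q\,t_j^2\sum_{l<j}\frac\delta{t_lt_{l+1}}\big(1+\|\dot Y_l\|_q^2\big).
$$

Since $t_j^2\le t_lt_{l+1}$, Gronwall's lemma gives $\|\dot Y_j\|_q\le C_q$. Substituting this back gives $\|\dot Y_j\|_q\le C_q\sqrt{t_j}$.

Let $\bar A_j=A(Y_j)-A(0)$. For $j\le M-2$,

$$
\frac{Y_jY_j^T}{t_j}-\frac{Y_{j+1}Y_{j+1}^T}{t_{j+1}}=\frac{\delta\,Y_jY_j^T}{t_j^2}-\frac{\delta\,\zeta_j\zeta_j^T}{t_j}-\frac{\sqrt{\delta r_j}}{t_j}(Y_j\zeta_j^T+\zeta_jY_j^T).
$$

Summation by parts in (5) therefore yields

$$
\begin{aligned}
\log R={}&-\tfrac d2\log2\pi+\tfrac12\log\det A(Y_{M-1})-\tfrac12u^TA(0)u\\
&-\sum_{j<M}\delta\Big[\frac{Y_j^T\bar A_jY_j}{2t_j^2}-\frac{\zeta_j^T\bar A_j\zeta_j}{2t_j}+b^TA\Big(\frac{Y_j}{t_j}+\frac b2\Big)\Big]+\sum_{j<M}\sqrt{\delta r_j}\Big[\frac{\bar A_jY_j}{t_j}+Ab\Big]^T\zeta_j,
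\end{aligned} \tag{8}
$$

where $b$ and $A$ in the sums are evaluated at $Y_j$.

Both $A$ and $\partial_\theta A$ are Lipschitz in $x$. Consequently $Y_j$, $\bar A_j$ and their $\theta$-derivatives have $L^q$ norms at most $C_q\beta\sqrt{t_j}$. The corresponding bounds for $\zeta_j$ and $b(Y_j)$ are $C_q$ and $C_q\beta$.

The terms of the first sum in (8), and their derivatives, thus have norms at most $C_q\beta^3\delta t_j^{-1/2}$. The terms of the second sum, and their derivatives, are martingale differences with norms at most $C_q\beta^2\sqrt\delta$. Since $\sum_{0<t_j\le s}\delta t_j^{-1/2}\le2\sqrt s$,

$$
\text{the terms with }t_j\le s\text{ contribute at most }C_q\beta^3\sqrt s\text{ in }L^q \tag{9}
$$

to $\log R$ and to its gradient. Taking $s=1$ proves the first claim.

For the second claim, $|\bar A_j|\le C(1\wedge|Y_j|)$ and (7) give $\mathbb E|Y_j^T\bar A_jY_j|\le C(t_j^2|u|^2+t_j^{3/2})$. The remaining terms of (8) have total mean $O(\beta^2)$. Hence $\log L\ge\mathbb E\log R\ge-C\beta^2$. ∎

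**Lemma 2.** *There is $\varepsilon_0\in(0,1)$ such that $\mathbb ER^{1+\varepsilon_0}\le e^{C\beta^2}$.*

*Proof.* Let $R_m=U_mG_m$ be the weight of a bridge started at $x$ with $m$ steps to go. Put $t=m\delta$ and $t'=t-\delta$.

*Step 1: the driftless factor.* Fix $\epsilon=1/(8\Lambda^2)$ and put $\Phi_m(x)=(2\pi t)^{d(1+\epsilon)/2}\,\mathbb EU_m^{1+\epsilon}$. Write $\Gamma=\Gamma(x)$ and $A=A(x)$. By (4), $\Phi_m=\mathcal T_m\Phi_{m-1}$ for $m\ge2$, where

$$
\mathcal T_m\phi(x)=\Big(\frac t{t'}\Big)^{d/2}\int\mathcal G(y-x;\delta\Gamma)\exp\Big\{\frac{\epsilon\,y^TAy}{2t'}-\frac{\epsilon\,x^TAx}{2t}\Big\}\phi(y)\,\mathrm dy .
$$

Let $Q$ be a symmetric matrix with $J=Q-\epsilon A>0$. A Gaussian integration shows that $\mathcal T_m$ maps $\exp(-y^TQy/2t')$ to $F(1/m)$, where

$$
F(s)=\det\big((1-s)I+s\Gamma J\big)^{-1/2}\exp\Big\{-\frac1{2t}x^T\Big[\epsilon A+\big((1-s)J^{-1}+s\Gamma\big)^{-1}\Big]x\Big\}.
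$$

Note that $F(0)=\exp(-x^TQx/2t)$. We apply this formula to

$$
\phi_t(x)=\exp\Big\{-\frac{(1+\epsilon)x^TA(0)x}{2t}\Big\},\qquad \chi_t(x)=\exp\Big\{-\frac{|x|^2}{8\Lambda t}\Big\}.
$$

For $Q=(1+\epsilon)A(0)$ we have $I/(2\Lambda)\le J\le2\Lambda I$ and $J-A=O(|x|)$. Thus $\Gamma J-I$ and $\Gamma-J^{-1}$ are $O(|x|)$. For $s\le1/2$ it follows that

$$
|F'(s)|\le C|x|(1+|x|^2/t)\,e^{-|x|^2/(4\Lambda t)}\le C_1\sqrt t\,\chi_t(x).
$$

Therefore

$$
\mathcal T_m\phi_{t'}\le\phi_t+\frac{C_1\sqrt t}m\chi_t . \tag{10}
$$

For $Q=I/(4\Lambda)$ we have $I/(8\Lambda)\le J\le I/(4\Lambda)$, so that $\Gamma\le J^{-1}/4$. Hence $((1-s)J^{-1}+s\Gamma)^{-1}\ge(1+3s/4)J$. The determinant is at least $(1-s)^d\ge e^{-2sd}$, and so

$$
F(1/m)\le\chi_t(x)\exp\Big\{\frac1m\Big(d-\frac{3|x|^2}{64\Lambda t}\Big)\Big\}.
$$

If $3|x|^2\ge64\Lambda(d+1)t$, the exponential is at most $1-1/(2m)$. Otherwise it is at most $1+C/m$, and $\chi_t(x)\le1\le C\phi_t(x)$. In both cases

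$$
\mathcal T_m\chi_{t'}\le\Big(1-\frac1{2m}\Big)\chi_t+\frac{C_2}m\phi_t . \tag{11}
$$

Put $\Psi_t=\phi_t+2C_1\sqrt t\,\chi_t$. By (10) and (11),

$$
\mathcal T_m\Psi_{t'}\le\big(1+2C_1C_2\sqrt t/m\big)\Psi_t .
$$

The product of these factors is bounded, because $\sum_{m\le M}\sqrt{m\delta}/m\le2$. To start the induction, the mean value theorem gives

$$
\Phi_1(x)\le Ce^{-(1+\epsilon)x^TA(x)x/2\delta}\le C\phi_\delta(x)+C\frac{|x|^3}\delta e^{-|x|^2/(2\Lambda\delta)}\le C\Psi_\delta(x).
$$

It follows that $\Phi_m\le C\Psi_t\le C\chi_t$, that is,

$$
\|U_m\|_{1+\epsilon}\le Ct^{-d/2}e^{-c|x|^2/t}. \tag{12}
$$

*Step 2: the drift near the endpoint.* As in (7), the bridge with remaining time $s\le t$ is at $Y=(s/t)x+\sqrt s\,\xi_s$, where the $\xi_s$ are uniformly sub-Gaussian. With sums over $s=\delta,2\delta,\dots,t$, there is a martingale $S$ such that

$$
\log G_m\le S+C\sum_s\delta\,(\beta+|Y|)\frac{|Y|}s,\qquad \langle S\rangle\le C\sum_s\delta\,(\beta+|Y|)^2.
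$$

Both sums are at most $C(\beta^2+|x|^2)+C\sum_s\delta s^{-1/2}|\xi_s|^2$. The coefficients $\delta s^{-1/2}$ add up to at most $2\sqrt t$. By Jensen's inequality, for each $q$ and all $t$ below a threshold depending on $q$,

$$
\|G_m\|_q\le e^{C_q(\beta^2+|x|^2)},
$$

where $C_q$ does not depend on $t$.

Combine this with (12) by Hölder's inequality. For small $t$, the term $c|x|^2/t$ dominates $C_q|x|^2$. There is therefore $t_*\in(0,1/2]$ such that $\sup_x\|R_m\|_{1+\epsilon/2}\le t^{-d/2}e^{C\beta^2}$ for $t\le t_*$. For $m=1$ this bound holds whatever the value of $\delta$, since $R_1$ is a Gaussian density. Take $m_*=\max\{1,\lfloor t_*/\delta\rfloor\}$. Then $m_*\delta\ge t_*/2$, and

$$
\sup_x\|R_{m_*}\|_{1+\epsilon/2}\le e^{C\beta^2}.
$$

*Step 3: the earlier steps.* Let $R'$ be the product of the first $M-m_*$ ratios $p^E/p^B_j$. For $\varepsilon_0\le\epsilon/2$, the Markov property gives

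$$
\mathbb ER^{1+\varepsilon_0}\le e^{C\beta^2}\,\mathbb E^E(R')^{\varepsilon_0},
$$

where $\mathbb E^E$ refers to the Euler chain $X_{j+1}=X_j+\delta b+\sqrt\delta\,\sigma z_j$ started at $u$. Put $c_j=\sigma^{-1}(b+X_j/t_j)$, with coefficients evaluated at $X_j$. Then

$$
\log\frac{p^E}{p_j^B}=\frac d2\log r_j-\frac{|z_j|^2}2+\frac{|z_j+\sqrt\delta c_j|^2}{2r_j}\le\frac{\delta|z_j|^2}{2t_{j+1}}+\frac{\sqrt\delta\,c_j^Tz_j}{r_j}+\frac{\delta|c_j|^2}{2r_j}.
$$

Here $t_{j+1}\ge t_*/2$ and $r_j\ge1/2$. By Gronwall's lemma, $\max_j|c_j|\le C(\beta+\xi)$, where $\xi$ is the running maximum of the norm of a martingale with bounded bracket. Each of the three terms on the right, summed over $j$, therefore has an exponential moment of some fixed order bounded by $e^{C\beta^2}$. Hölder's inequality completes the proof for small $\varepsilon_0$. ∎

*Proof of Proposition 1.* The two lemmas give $|\log L|\le C\beta^2$, and hence the second part of (c). They also give $\mathbb Ew^{1+\varepsilon_0}\le e^{C\beta^2}$. Apply Jensen's inequality under the probability $w\,\mathbb W$, and then Hölder's inequality. For $0<\kappa\le\varepsilon_0$ and any random variable $X$, this yields

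$$
\mathbb Ew^{1+\kappa}\le e^{C_0\kappa\beta^2},\qquad \mathbb E[w|X|]\le e^{C_0\kappa\beta^2}\|X\|_{1+1/\kappa}, \tag{13}
$$

where $C_0$ does not depend on $\kappa$. Fix $\kappa$ with $(2p+4)C_0\kappa<\eta$.

Let $X=\log R(\theta')-\log R(\theta)$. By Lemma 1, $\|X\|_q\le C_q\beta^3|\theta-\theta'|$. Moreover

$$
\log L(\theta')-\log L(\theta)=\log\mathbb E[w(\theta)e^X]\ge\mathbb E[w(\theta)X].
$$

By (13) and symmetry, $\log L$ has Lipschitz constant at most $C\beta^3e^{C_0\kappa\beta^2}$. This proves (c). Applying (13) to $X^4$ then proves (b).

For (a), let $\Xi$ be the $\frac12$-Hölder constant of $\theta\mapsto\log w(\theta,Z)$. Morrey's inequality, Lemma 1 and the bound on $\log L$ give $\|\Xi\|_q\le C_q\beta^3e^{C_0\kappa\beta^2}$ for all $q$. Within distance $(1+\Xi)^{-2}$ of its maximiser, $w$ is at least $e^{-1}\sup_\theta w$. Since $\Theta$ is a convex body,

$$
\sup_\theta w^{1+\varepsilon}\le C(1+\Xi)^{2p}\int_\Theta w^{1+\varepsilon}\,\mathrm d\theta .
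$$

Take $\varepsilon=\kappa/2$. By Hölder's inequality and (13), the right side has mean at most $C\beta^{6p}e^{(2p+1)C_0\kappa\beta^2}\le Ce^{\eta\beta^2}$. ∎

## Appendix B: Proofs of Proposition 2 and Theorems 1 and 2

Given $\theta$, the bridges have law $\pi^\theta=\bigotimes_i\pi_i^\theta$, where $\pi_i^\theta=w_i(\theta,\cdot)\mathbb W$. From now on $z$ denotes a value of the auxiliary variables.

The operators $K$ and $H$ are self-adjoint and positive semi-definite. Indeed, both proposal kernels are positive semi-definite, and the identity $\min\{x,y\}=\int_0^\infty1\{x>s\}1\{y>s\}\,\mathrm ds$ transfers this property to the Metropolis kernels, as in [3]. Write $\mathcal E_K(g)=\langle g,(I-K)g\rangle$, and define $\mathcal E_H$ in the same way.

The measure $\mathcal J$ is symmetric and its marginals are at most $\pi$. Since a product of minima is at most the minimum of the products,

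$$
\iint\!\int\big(g(\theta,z)-g(\theta',z)\big)^2(\pi^\theta\wedge\pi^{\theta'})(\mathrm dz)\,\mathrm d\mathcal J\le2\mathcal E_H(g). \tag{14}
$$

*Proof of Proposition 2.* By Proposition 1(c), the log-likelihood is $Cn$-Lipschitz. This shows that $h=Cn$ is admissible.

Take the closed Voronoi cells in $\Theta$ of a maximal $\ell/(4n)$-separated set. There are $O(n^p)$ cells, each with volume of order $n^{-p}$. The union of two intersecting cells has diameter at most $\ell/n$. On such a union $\pi$ varies by a bounded factor, and $k(\theta'-\theta)\ge c$.

Consider cells $B,B'$, and let $\underline\pi$ be the infimum of $\pi$ on their union. They are joined by a chain of distinct, consecutively intersecting cells on which $\pi\ge ce^{-h}\underline\pi$. Choose independent uniform points in these cells and apply Cauchy–Schwarz along the chain. The mean of $(\varphi(\theta)-\varphi(\theta'))^2$ over $B\times B'$ is then at most $Cn^{3p}e^h\bar{\mathcal E}(\varphi)/\underline\pi$. For $B=B'$ this bound is immediate.

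Finally, $\pi(B)\pi(B')\le Cn^{-p}\underline\pi\,(\pi(B)+\pi(B'))$. Summing over pairs of cells gives $\operatorname{Var}_\pi\varphi\le Cn^{3p}e^h\bar{\mathcal E}(\varphi)$. ∎

For two parameter values, write $w_i=w_i(\theta,\cdot)$ and $w_i'=w_i(\theta',\cdot)$, and put

$$
T_i=\frac{w_i'-w_i}{w_i'+w_i}=\tanh\Big(\frac12\log\frac{w_i'}{w_i}\Big),\qquad \alpha_i=\mathbb E\frac{2w_iw_i'}{w_i+w_i'}=1+\pi_i^\theta(T_i).
$$

**Lemma 3.** *There is $\ell\in(0,1]$, independent of $n$ and $\delta$, such that $|\theta-\theta'|\le\ell/\sqrt n$ implies $\prod_i\alpha_i\ge0.99$ and $\|\pi^\theta-\pi^{\theta'}\|_{\mathrm{TV}}\le1/4$.*

*Proof.* By Proposition 1(b),

$$
0\le1-\alpha_i=\tfrac12\mathbb E[(w_i+w_i')T_i^2]\le CD_i^{1/2}|\theta-\theta'|^2 .
$$

Hence $\prod_i\alpha_i\ge1-C\ell^2$, which is at least $0.99$ for small $\ell$. The geometric mean dominates the harmonic mean, so the Hellinger affinity of $\pi^\theta$ and $\pi^{\theta'}$ is also at least $0.99$. Their total variation distance is then at most $(1-0.99^2)^{1/2}$. ∎

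The next lemma is a spectral gap decomposition of a familiar kind; compare [2, 17].

**Lemma 4.** *Let $r\ge1$ and $\mathcal A=\prod_i\mathcal A_i$. Suppose that, for every $\theta$, $w_i(\theta,\cdot)\le r$ on $\mathcal A_i$ for each $i$, and $\pi^\theta(\mathcal A)\ge7/8$. Let $\tilde P=\tilde K\tilde H$ be the sampler with $\rho=0$ that rejects every proposal for $Z_i$ outside $\mathcal A_i$. Its invariant law is $\tilde\Pi=\Pi(\cdot\mid\mathcal A)$, and its norm on mean-zero functions is at most $e^{-c\gamma/r}$.*

*Proof.* The two steps are Metropolis updates for $\tilde\Pi$. Tildes and norms below refer to this law, and $\bar g$ is the conditional mean of $g$ given $\theta$.

Each $\tilde\pi_i^\theta$ has density at most $2r$ with respect to $\mathbb W$. Its independence sampler therefore dominates $\tilde\pi_i^\theta/(2r)$, as in [15], and has spectral gap at least $1/(2r)$. The tensor product of these positive operators inherits that bound. Thus

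$$
\|g-\bar g\|^2\le2r\,\mathcal E_{\tilde K}(g).
$$

The marginal densities satisfy $7/8\le\tilde\pi/\pi\le8/7$. By Lemma 3, $\tilde\pi^\theta\wedge\tilde\pi^{\theta'}$ has mass at least $1/2$ for $\mathcal J$-almost every pair. Integrate the inequality

$$
\tfrac13(\bar g(\theta)-\bar g(\theta'))^2\le(\bar g(\theta)-g(\theta,z))^2+(g(\theta,z)-g(\theta',z))^2+(g(\theta',z)-\bar g(\theta'))^2
$$

against this measure and then against $\mathcal J$. Using (14) for $\tilde\Pi$, we obtain $\bar{\mathcal E}(\bar g)\le C(\|g-\bar g\|^2+\mathcal E_{\tilde H}(g))$. Consequently

$$
\operatorname{Var}g\le C\frac r\gamma\big(\mathcal E_{\tilde K}(g)+\mathcal E_{\tilde H}(g)\big).
$$

For $g$ of mean zero, put $g_1=\tilde Hg$. Positivity of the two operators gives

$$
\|g\|^2-\|\tilde Pg\|^2\ge\mathcal E_{\tilde H}(g_1)+\mathcal E_{\tilde K}(g_1)\ge\frac{c\gamma}r\|g_1\|^2\ge\frac{c\gamma}r\|\tilde Pg\|^2 .
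$$

Since $\gamma/r\le2$, the claim follows. ∎

*Proof of Theorem 1.* Let $w_i^*=\sup_\theta w_i(\theta,\cdot)$ and $\mathcal A_i=\{w_i^*\le r\}$. By Proposition 1(a) and (2),

$$
\sum_i\mathbb W(\mathcal A_i^c)\le Cnr^{-1-\varepsilon},\qquad \sup_\theta\pi^\theta(\mathcal A^c)\le\sum_i\mathbb E[w_i^*;w_i^*>r]\le Cnr^{-\varepsilon}. \tag{15}
$$

Take $r=N^{2/(2+\varepsilon)}$ and $a=\varepsilon/(2+\varepsilon)$. We may assume that the last bound in (15) is at most $1/8$, since otherwise (6) is trivial. Lemma 4 then applies.

Run $P_\delta$ and $\tilde P$ from the same point of $\Theta\times\mathcal A$, with the same random inputs. They agree until some proposal for a $Z_i$ falls outside $\mathcal A_i$. These proposals have law $\mathbb W$ whatever the current state. The chains therefore separate within $N$ iterations with probability at most $CNnr^{-1-\varepsilon}$.

Next,

$$
\log\frac{\mathrm d\mu}{\mathrm d\Pi}=\log\int\pi_0\prod_iL_i\,\mathrm d\theta-\sum_i\log R_i .
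$$

By Proposition 1(c), its absolute value has $\mu$-mean at most $Cn$. For $\lambda>0$, let $\mu'$ be the restriction of $\mu$ to the points of $\Theta\times\mathcal A$ where this logarithm is at most $\lambda$. The discarded mass is at most $Cn/\lambda+Cnr^{-1-\varepsilon}$, and $\mathrm d\mu'/\mathrm d\tilde\Pi\le e^\lambda$. Applying Lemma 4 to $\mu'$ and collecting the errors gives

$$
\|\mu P_\delta^N-\Pi\|_{\mathrm{TV}}\le C\Big(\frac n\lambda+Nnr^{-1-\varepsilon}+nr^{-\varepsilon}\Big)+e^{\lambda-cN\gamma/r}.
$$

Choose $\lambda=cN\gamma/(2r)$, so that the last term is $e^{-\lambda}\le1/\lambda$. Since $r/N=Nr^{-1-\varepsilon}=N^{-a}$ and $r^{-\varepsilon}=N^{-2a}$, this proves (6). ∎

*Proof of Theorem 2.* Fix $s>0$. On $[0,1-s]$, recursion (3) is the Euler scheme for

$$
\mathrm dY_t=\frac{v-Y_t}{1-t}\,\mathrm dt+\sigma(Y_t)\,\mathrm dZ_t,
$$

apart from a factor $1+O(\delta)$ in the noise. The coefficients are Lipschitz there, so the scheme converges in every $L^q$. The parts of the sums in (8) with $t_j>s$ then converge in $L^2$ to the corresponding integrals. In this step $\zeta_j^T\bar A_j\zeta_j$ may be replaced by its conditional mean, at the cost of a martingale with variance $O(\delta)$.

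By (9), the remaining terms are $O(\sqrt s)$ in $L^2$, uniformly in $\delta$. Also $Y_{M-1}\to v$. Hence $\log R^\delta$ converges in $L^2$. The limit is $\log R^0$, since the integrals in [16, (12)] are the limits of the sums in (5). Lemma 1 and Kolmogorov's criterion provide a version that is continuous in $\theta$.

Lemma 2 gives uniform integrability, so $R^\delta\to R^0$ in $L^1$. As functions of $v$, the Euler densities $L^\delta$ are locally bounded uniformly in $\delta$, and they converge pointwise to $\mathbb ER^0$. By weak convergence of the Euler scheme, $\mathbb ER^0$ is a transition density of (1). It is the continuous version, because the same truncation shows that $R^0$ is continuous in probability in $v$.

Independence of the $Z_i$ under $\mu$, and bounded convergence in $\theta$, give $\prod_iR_i^\delta\to\prod_iR_i^0$ in $L^1(\mu)$. Therefore $\Pi^\delta\to\Pi^0$ in total variation. The log-likelihoods are uniformly Lipschitz, so they converge uniformly on $\Theta$. Hence $\gamma$ converges to its value at $\delta=0$, which is positive by Proposition 2.

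Now drive all the samplers with the same initial state, proposed paths, parameter increments and uniform variables. In $N$ iterations, weights can be evaluated only at finitely many random pairs $(\theta,Z)$. In each pair, $\theta$ is the initial value plus a subset of the increments, and $Z$ is an initial or proposed path, independent of that $\theta$. At every such pair with $\theta\in\Theta$, $R_i^\delta\to R_i^0>0$ in probability. All acceptance decisions therefore agree with probability tending to one.

Thus $\mu P_\delta^N\to\mu P_0^N$ in total variation for each $N$, and (6) passes to the limit. For large $N$, (6) places both chains close to their targets, uniformly in $\delta$. This makes the convergence uniform in $N$. ∎

## Appendix C: Proof of Theorem 3

We use Borell's reverse hypercontractive inequality [4] in the following form. If $Z$ and $W$ are independent with law $\mathbb W$, then

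$$
\Pr\big(Z\in E,\ \rho Z+\sqrt{1-\rho^2}\,W\in E'\big)\ge\big(\mathbb W(E)\mathbb W(E')\big)^{1/(1-\rho)}. \tag{16}
$$

**Lemma 5.** *Let $K_i$ be the update of bridge $i$ at a fixed $\theta$. There is $a\in(0,1)$ such that, for all mean-zero $\xi\in L^4(\pi_i^\theta)$ and $j\ge0$,*

$$
\langle\xi,K_i^j\xi\rangle\le CD_i^{1/2}\|\xi\|_4^2\,(j+1)^{-a}.
$$

*Proof.* Let $E$ and $E'$ have $\pi_i^\theta$-measure at least $x$. Removing the set $\{w_i\le x/2\}$ leaves each with measure at least $x/2$. By Hölder's inequality and Proposition 1(a), each remaining set has $\mathbb W$-measure at least $((x/2)^{1+\varepsilon}/(CD_i))^{1/\varepsilon}$.

The stationary flow of accepted moves has density $\min\{w_i(Z),w_i(Z')\}$ with respect to the joint law in (16). The flow from $E$ to $E'$ is therefore at least $(x/(CD_i))^{\nu}$, where $\nu=1+2(1+\varepsilon)/(\varepsilon(1-\rho))$.

Let $\|\xi\|_4=1$ and $j\ge1$, and put $g=K_i^j\xi$. Then $\|g\|_4\le1$, and $\mathcal E_{K_i}(g)\le1/j$ by the spectral theorem. Let $m$ be a median of $g$, so that $\|g-m\|_4\le3$. Apply the flow bound to $\{g>m+s\}$ and $\{g\le m\}$, and argue symmetrically below the median. This gives

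$$
\pi_i^\theta(|g-m|>s)\le CD_i(js^2)^{-1/\nu}.
$$

Hence

$$
\langle\xi,K_i^{2j}\xi\rangle=\|g\|_2^2\le\|g-m\|_2^2\le s^2+CD_i^{1/2}(js^2)^{-1/(2\nu)}.
$$

Take $s^2=j^{-1/2}$ and $a=1/(4\nu)$. The remaining powers are covered by the monotonicity of $\langle\xi,K_i^j\xi\rangle$ in $j$. ∎

Fix $\theta,\theta'$ with $|\theta-\theta'|\le\ell/\sqrt n$. We compare $\pi^\theta$ and $\pi^{\theta'}$ through the probability measure

$$
\mathsf m=\bigotimes_i\frac{2w_iw_i'}{\alpha_i(w_i+w_i')}\,\mathbb W,
$$

which is symmetric in the two parameters. Its density with respect to $\pi^\theta$ is $1+F=\prod_i(1+\xi_i)$, where $\xi_i=(T_i-\pi_i^\theta(T_i))/\alpha_i$.

Proposition 1(b) and Lemma 3 give $\|\xi_i\|_4^2\le CD_i^{1/2}/n$. By independence, Lemma 5 and (2),

$$
\langle F,K^jF\rangle_{\pi^\theta}=\prod_i\big(1+\langle\xi_i,K_i^j\xi_i\rangle\big)-1\le C(j+1)^{-a}.
$$

This is the step at which $n$ disappears.

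For $g\in L^2(\pi^\theta)$, write

$$
\mathsf m(g)-\pi^\theta(g)=\langle g,K^NF\rangle+\Big\langle(I-K)g,\sum_{j<N}K^jF\Big\rangle .
$$

By positivity, $\mathcal E_K(\sum_{j<N}K^jF)\le\sum_{j<N}\langle F,K^jF\rangle\le CN^{1-a}$. Cauchy–Schwarz then gives, with norms and forms taken at the fixed $\theta$,

$$
\big(\mathsf m(g)-\pi^\theta(g)\big)^2\le CN^{-a}\big(\|g\|^2+N\mathcal E_K(g)\big). \tag{17}
$$

The same bound holds at $\theta'$.

In terms of densities, $\mathsf m\le(\pi^\theta\pi^{\theta'})^{1/2}/0.99$. Thus $\int\mathsf m^2/(\pi^\theta\wedge\pi^{\theta'})\le3$, and for any $\varphi$,

$$
\mathsf m(\varphi)^2\le3\int\varphi^2\,\mathrm d(\pi^\theta\wedge\pi^{\theta'}). \tag{18}
$$

Now let $g\in L^2(\Pi)$, and put $g_\theta=g(\theta,\cdot)$ and $\bar g(\theta)=\pi^\theta(g_\theta)$. Then

$$
\bar g(\theta)-\bar g(\theta')=(\pi^\theta-\mathsf m)(g_\theta)+\mathsf m(g_\theta-g_{\theta'})+(\mathsf m-\pi^{\theta'})(g_{\theta'}).
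$$

Square this identity and integrate against $\mathcal J$. By (17), (18) and (14),

$$
\bar{\mathcal E}(\bar g)\le CN^{-a}\Big(\|g\|^2+N\big[\mathcal E_K(g)+\mathcal E_H(g)\big]\Big). \tag{19}
$$

It remains to deal with the deterministic scan. Put $S=K^{1/2}HK^{1/2}$. Then $0\le S\le I$, and

$$
\langle g,(I-S)g\rangle=\mathcal E_K(g)+\mathcal E_H(K^{1/2}g). \tag{20}
$$

Let $f$ be a mean-zero function of $\theta$. Since $K^{1/2}f=f$, we have $P_\delta^Nf=K^{1/2}S^Nf$. Given $g_0$ of norm one, set $g_1=S^NK^{1/2}g_0$ and $g=K^{1/2}g_1$. Then $\|g\|\le1$ and

$$
\langle g_0,P_\delta^Nf\rangle=\langle g,f\rangle=\operatorname{Cov}_\pi(\bar g,f).
$$

By (20) and the spectral theorem,

$$
\mathcal E_K(g)+\mathcal E_H(g)\le\langle g_1,(I-S)g_1\rangle\le1/N.
$$

Hence (19) gives $\langle g_0,P_\delta^Nf\rangle^2\le CN^{-a}\mathcal V(f)$. Taking the supremum over $g_0$ completes the proof. ∎

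## Appendix D: Proof of Theorem 4

The data are fixed. By Proposition 1(c), $\pi$ and all the $L_i$ are bounded above and away from zero, uniformly in $\delta$.

*Parts (a) and (d).* When $\Gamma$ is constant in $x$, $U$ does not depend on the path. Let $Ab=\nabla\psi$. If $\psi$ is convex, then

$$
\log G\le\sum_j\nabla\psi(Y_j)^T(Y_{j+1}-Y_j)\le\psi(v)-\psi(u)\le C .
$$

For $\delta=0$, convexity is not needed, since Itô's formula gives

$$
\log G=\psi(v)-\psi(u)-\frac12\int_0^1(b^TAb+\operatorname{div}b)(Y_t)\,\mathrm dt\le C.
$$

In both cases the weights are uniformly bounded, and Lemma 4 applies with no restriction on the proposals. For $\delta=0$, the total variation bound in Lemma 3 and the positivity of $\gamma$ follow from the proof of Theorem 2.

*A bound on the gap.* We claim that, for each $i$,

$$
\operatorname{gap}(\delta)\le C\Big(\sup_{\theta,z}w_i(\theta,z)\Big)^{-1/2}. \tag{21}
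$$

The operators $P_\delta$ and $S$ have the same spectral radius on mean-zero functions. Since $\|g-K^{1/2}g\|^2\le\mathcal E_K(g)$, identity (20) gives $\langle g,(I-S)g\rangle\le3\mathcal E_K(g)+2\mathcal E_H(g)$. For any set $E$ of values of $(\theta,Z_i)$ with $0<\Pi(E)\le1/2$, it follows that

$$
\operatorname{gap}(\delta)\le6\,\frac{\mathcal E_K(1_E)+\mathcal E_H(1_E)}{\Pi(E)}.
$$

Let $\bar w(z)=\int\pi(\theta)w_i(\theta,z)\,\mathrm d\theta$ be the marginal density of $Z_i$. Bounding each Metropolis minimum by the target density at the proposed point gives

$$
\mathcal E_K(1_E)\le\int_E\pi(\theta)\,\mathrm d\theta\,\mathbb W(\mathrm dz),\qquad \mathcal E_H(1_E)\le\|k\|_\infty\int_E\bar w(z)\,\mathrm d\theta\,\mathbb W(\mathrm dz).
$$

Suppose that $\sup w_i>r^2$ with $r\ge1$. If $\mathbb W(\bar w>r)>0$, take $E=\Theta\times E'$ with $E'\subset\{\bar w>r\}$. Then $\mathcal E_H(1_E)=0$ and $\mathcal E_K(1_E)\le\Pi(E)/r$. Otherwise take $E\subset\{w_i>r^2\}$, a set that has positive measure by continuity. Both forms are then at most $C\,\Pi(E)/r$. This proves (21).

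*Part (b).* The map from $(z_0,\dots,z_{M-2})$ to $(Y_1,\dots,Y_{M-1})$ is onto. By (21), it suffices to find $\theta$ and $i$ such that, for every large $M$, some path has $\log R_i\ge cM$.

First suppose that $\Gamma_\theta$ depends on $x$ for some $\theta$. Consider the path

$$
Y_0=u,\qquad Y_1=\dots=Y_{M-2}=x,\qquad Y_{M-1}=y,\qquad Y_M=v. \tag{22}
$$

By (5), it has

$$
\log R=\tfrac M2\,(y-v)^T[A(x)-A(y)](y-v)+O(1). \tag{23}
$$

We show that the quadratic form is positive for some $x$, $y$ and $v=V_i$. Suppose not. Letting $y$ approach $v$ along each direction gives $A(x)\le A(v)$ for all $x$. The matrices $A(V_1),\dots,A(V_n)$ therefore have a common value $A_*$, and $A_*-A(y)$ is positive semi-definite.

Taking $x=v$ now gives $[A_*-A(y)](y-V_i)=0$ for all $i$. If $y$ lies outside the affine hull of $d$ affinely independent observations, the vectors $y-V_i$ span $\mathbb R^d$. Hence $A=A_*$ on a dense set, and so everywhere. This is a contradiction.

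Next suppose that every $\Gamma_\theta$ is constant, and that some $A_\theta b_\theta$ is not the gradient of a convex function. By Rockafellar's theorem [19], a cyclically monotone field is contained in the subdifferential of a convex function. If the field is continuous on $\mathbb R^d$, it is then the gradient of that function. There must therefore be a cycle $x_0,\dots,x_m=x_0$ with

$$
\sum_{l<m}b(x_l)^TA\,(x_{l+1}-x_l)>0 .
$$

A path that goes round this cycle $\lfloor(M-2)/m\rfloor$ times has $\log R\ge cM-O(1)$.

*Part (c).* The upper bound follows from Theorem 1 and Proposition 2. For the lower bound, fix $\theta_0,i,x,y$ for which the form in (23) is positive. Let $E$ be the set of noise paths whose bridge at $\theta_0$ stays within $\sqrt\delta$ of (22).

On $E$ we have $|z_0|+|z_{M-2}|\le C\sqrt M$, and $|z_j|\le C(1+\sqrt\delta/t_j)$ for the intermediate steps. Thus $\sum_{j\le M-2}|z_j|^2\le CM$. The density of the bridge on this tube is at least $\delta^{-d(M-1)/2}e^{-CM}$, and the tube has volume at least $\delta^{d(M-1)/2}e^{-CM}$. Hence $\mathbb W(E)\ge e^{-CM}$.

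For noise in $E$ and every $\theta$, differentiating (3) gives

$$
|\dot Y_j|\le\exp\Big(C\sum_{l\le M-2}\sqrt\delta\,|z_l|\Big)\le e^{C\sqrt M}.
$$

If $|\theta-\theta_0|\le\sqrt\delta\,e^{-C\sqrt M}$, the bridge therefore stays within $2\sqrt\delta$ of (22). By (5), $\log R$ then differs from (23) by $O(\sqrt M\log M)$. These parameter values have posterior probability at least $e^{-C\sqrt M}$. It follows that $\bar w\ge e^{cM}$ on $E$ for all large $M$.

After $N$ iterations from $\mu$, $Z_i$ is one of $N+1$ paths, each with law $\mathbb W$. Consequently

$$
\|\mu P_\delta^N-\Pi^\delta\|_{\mathrm{TV}}\ge\Pi^\delta(Z_i\in E)-(N+1)\mathbb W(E)\ge(e^{cM}-N-1)\,\mathbb W(E).
$$

Take the smallest sufficiently large $M$ with $e^{cM}\ge N+2$. The right side is then at least $e^{-CM}\ge cN^{-a'}$. ∎
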